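# Retiring the Monster: Contextual Bandits with an Aging Ensemble

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze a contextual bandit learner that explores by keeping its old policies in service. At regular intervals it fits one policy to a bootstrap resample of its importance-weighted log. In each round it follows a past policy, drawn with probability proportional to $\text{age}^{-\alpha}$. For $\alpha=1$, with $K$ actions and any class of $N$ policies, its expected regret is $\tilde O(\sqrt{KT\log N})$, using $O(\sqrt{KT/\log N})$ calls to a classification oracle in $T$ rounds. These are the rates of Agarwal et al. (2014), obtained without exploration bonuses, uniform exploration or optimized weights. For general $\alpha$, we show that the best achievable regret exponent is exactly $1-1/(2+|\alpha-1|)$, so no other power of the age works. We also show that, with this many oracle calls, the resampling cannot be dropped.

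## 1 Introduction

A contextual bandit learner repeatedly sees a context, takes one of $K$ actions, and learns the cost of that action alone. It competes with the best member of a class $\Pi$ of $N$ policies, which it can access only through a supervised learning oracle.

For i.i.d. data, Agarwal et al. (2014) obtain regret $\tilde O(\sqrt{KT\ln N})$ with $\tilde O(\sqrt{KT/\ln N})$ oracle calls. In its warm-start form, their algorithm maintains an ensemble of policies that grows as the oracle is called. Both the members and their weights come from an optimization problem. Each member is trained with a bonus for actions that the ensemble neglects, and the weights are adjusted to meet a variance constraint for every policy in $\Pi$.

We ask how much of this ensemble has to be designed. *Can its members be ordinary fits to the log, and its weights a function of age fixed in advance? If so, how quickly should an old policy lose its share of the traffic?*

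**Theorem 1.** *Consider the learner that periodically fits one policy to a bootstrap resample of its importance-weighted costs, and follows each past policy with probability proportional to $1/\mathrm{age}$. With a suitable period, its expected regret on every i.i.d. problem is*
$$O\big(\sqrt{KT\ln N}\,(\ln T)^{3/2}\ln\ln T\big),$$
*and it calls the oracle at most $1+\sqrt{KT/\ln N}$ times in $T$ rounds.*

The choice $1/\text{age}$ is sharp. With weights $\text{age}^{-\alpha}$ and the best period, the worst-case regret for two actions and at most $T$ policies is
$$\tilde\Theta\big(T^{\,1-1/(2+|\alpha-1|)}\big).\tag{1}$$
For example, equal weights and inverse-square weights both give $T^{2/3}$. Without resampling, the $1/\text{age}$ rule with $\sqrt T$ oracle calls can have regret $\tilde\Omega(T^{5/8})$.

**Motivation and related work.** The question is suggested by the experiment of Agarwal et al. (2014, Table 1). There, a baseline built on bagging (Breiman, 1996) has loss 0.059, against 0.053 for the online variant of their algorithm and 0.148 for $\epsilon$-greedy. Bagging is also used for exploration by Eckles and Kaptein (2014) and evaluated by Bietti et al. (2021). The published guarantees that we know for bootstrap exploration concern multi-armed or parametric models. The plain bootstrap of observed rewards can have linear regret, and the usual repair adds artificial observations (Osband and Van Roy, 2015; Kveton et al., 2019). We add none.

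For general policy classes, earlier oracle-based algorithms with $\sqrt T$ regret shape their exploration by optimization (Dudík et al., 2011; Agarwal et al., 2014). This includes the algorithm of Banihashem and Hajiaghayi (2026), which allows adversarial costs. It perturbs the leader on auxiliary contexts, optimizes the noise scales, and makes polynomially many calls per round. Simpler rules are known when the mean costs are realizable by a regression class (Simchi-Levi and Xu, 2022; Attias et al., 2026). We make no such assumption.

The closest analysis is that of Buzaglo and Hazan (2026), who attach Gaussian noise to observed contexts. They reduce regret to instability at a fresh context, bound instability at observed contexts, and transfer the second bound to the first. Our upper bound has the same outline. Their bandit algorithm allows adversarial costs, but it explores uniformly, uses up to $K$ oracle calls per round, and has regret $\tilde O(T^{2/3})$.

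We also draw on the be-the-leader argument (Kalai and Vempala, 2005) and on perturbing a leader by dropping data (van Erven et al., 2014). Xu and Zeevi (2020) count how often past policies would have taken an action, and Chen et al. (2019) replay old exploration distributions to detect change.

**Main contributions.** We prove an upper bound for every $\alpha$, matching lower bounds, and a separation between fitting the log and fitting a resample of it. The upper bound has two new ingredients:

- A counting lemma shows that $1/\text{age}$ weights supply enough past data at every scale of importance weight that matters.
- An out-of-bag argument transfers stability from the log to fresh data, even though the log was collected adaptively.

## 2 Preliminaries

### 2.1 Learning Setting

Let $A$ be a set of $K$ actions, $X$ a context space, and $\Pi\subseteq A^X$ a class of $N\ge2$ policies. Pairs $(x_t,c_t)\in X\times[0,1]^A$ are drawn independently from a distribution $\mathcal D$. The learner sees $x_t$, picks $a_t$, and observes the cost $c_t(a_t)$.

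Write $\mathcal C(\pi)=\mathbb E[c(\pi(x))]$, let $\pi_\star$ minimize $\mathcal C$, and put $\mathrm{Reg}(\pi)=\mathcal C(\pi)-\mathcal C(\pi_\star)$. We study
$$\mathrm{Regret}_T=\mathbb E\sum_{t=1}^T\big(c_t(a_t)-c_t(\pi_\star(x_t))\big).$$
Throughout, $T\ge16$ and $L=\ln T$. Implied constants may depend on $\alpha$, and a tilde hides powers of $L$.

### 2.2 Inverse Propensity Scoring

If $a_t$ was chosen with probability $p$, round $t$ produces the *record* $z_t=(x_t,a_t,y_t)$ with $y_t=c_t(a_t)/p$. This record charges $y_t$ to every policy with $\pi(x_t)=a_t$.

The expected charge to $\pi$ is at most $\mathcal C(\pi)$. It can be smaller, since actions of probability zero are never charged. This is why we weight costs: with weighted rewards, an untried action would look worthless and might never be tried.

### 2.3 Optimization Oracle

A *bag* $S$ is a list of records, with repetitions allowed, and $S(\pi)$ denotes its total charge to $\pi$. The oracle is any deterministic map
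$$S\mapsto\pi_S\in\arg\min_{\pi\in\Pi}S(\pi).$$
This is one call to the arg max oracle of Agarwal et al. (2014), in which $(x,a,y)$ gives reward $y$ to all actions other than $a$.

### 2.4 Resampling and Margins

A *resample* of a log contains $w_s$ copies of $z_s$, where the $w_s$ are independent $\mathrm{Poisson}(1)$ variables (Oza and Russell, 2001). The *margin* of a bag at $(x,a)$ is
$$M_S(x,a)=\min_{\pi:\,\pi(x)\ne a}S(\pi)-\min_\pi S(\pi)\in[0,\infty].$$
If $M_S(x,a)>0$, then $\pi_S(x)=a$. Suppose a further charge $y\ge0$ is placed at $(x,a)$. Then every minimizer plays $a$ at $x$ if $M_S(x,a)>y$, and none does if $M_S(x,a)<y$.

Let $\kappa=\lfloor\frac32(w+1)\rfloor+1$ with $w\sim\mathrm{Poisson}(1)$. The *fragility* of $S$ at $z=(x,a,y)$ is
$$f_S(z)=\mathbb 1\{\pi_S(x)=a\}\,\Pr_\kappa\big[M_S(x,a)<\kappa y\big].$$
It measures whether a few more copies of $z$ would drive the oracle away from $a$.

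## 3 Algorithm and Main Results

The learner runs in $B$ epochs of $m$ rounds each. Put $Z_b=\sum_{k=1}^bk^{-\alpha}$.

> **Algorithm 1 (Aging Ensemble).** Input: epoch length $m$, exponent $\alpha\ge0$.
>
> Let $\pi_1$ be the oracle's answer on the empty bag. For $b=1,2,\dots$:
>
> 1. In each of the next $m$ rounds, draw $i\in\{1,\dots,b\}$ with probability $(b+1-i)^{-\alpha}/Z_b$ and play $a_t=\pi_i(x_t)$. Log $z_t$ using the propensity
> $$p_b(a\mid x)=\frac1{Z_b}\sum_{i\le b}(b+1-i)^{-\alpha}\,\mathbb 1\{\pi_i(x)=a\}.$$
> 2. Draw a fresh resample $S_b$ of $z_1,\dots,z_{bm-1}$ and set $\pi_{b+1}=\pi_{S_b}$.

The newest record waits one epoch before it is used, which simplifies a leave-one-out step. The learner always follows a member of $\Pi$, so its expected regret is nondecreasing in $T$. We may therefore round the horizon and assume $T=Bm$.

**Theorem 2.** *For every fixed $\alpha\ge0$, Algorithm 1 satisfies*
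$$\mathrm{Regret}_T=\tilde O\Big(\frac{KT}B+B^{1+|\alpha-1|}\ln N\Big).$$
*For $\alpha=1$, the bound is $O\big((KT/B+BL^3\ln N)\ln L\big)$.*

### 3.1 Epoch Length

Theorem 1 follows by taking $m=\lceil\sqrt{TL^3\ln N/K}\rceil$; its regret bound is trivial if $m>T$ or $K>T$. For general $\alpha$, taking $B\asymp T^{1/(2+|\alpha-1|)}$ gives the upper bound in (1).

### 3.2 Computational Complexity

Each propensity needs at most $B$ policy evaluations, and each resample takes $O(T)$ expected time. In the setting of Theorem 1, the work outside the oracle is thus $O(T+\sqrt{KT^3/\ln N})$. Agarwal et al. (2014, Section 3.5) give $\tilde O(\sqrt{(KT)^3/\ln N})$.

Algorithm 1 never enumerates the actions. The proof also allows $K$ to be replaced by $\mathbb E_x|\{\pi(x):\pi\in\Pi\}|$, since other actions contribute nothing to its sums.

### 3.3 A Lower Bound for Other Decay Rates

**Theorem 3.** *Fix $\alpha\ge0$ with $\alpha\ne1$. For all large $T$, there are a two-action problem with $N\le T$ and an oracle such that, for every $B$, Algorithm 1 has*
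$$\mathrm{Regret}_T=\Omega\big(T^{1-1/(2+|\alpha-1|)}\big).$$

For $\alpha<1$, a new policy receives too little traffic to be refuted quickly. For $\alpha>1$, a bad action stops being sampled, looks cheap again, and returns. The proof is in Appendix D, and its oracle breaks ties in a fixed order. Together with the $\Omega(\sqrt T)$ minimax bound (Auer et al., 2002), Theorem 3 completes (1).

### 3.4 A Lower Bound without Resampling

**Theorem 4.** *Take $\alpha=1$, and change Step 2 to call the oracle on the whole log, with each record included once. For all large $T$ and all $B\le T^{3/5}$, there is a two-action problem with $N\le T$ on which*
$$\mathrm{Regret}_T=\Omega\big(T^{3/4}B^{-1/4}/L\big).$$

The proof is in Appendix E. It shows that sampling noise can keep the best policy from ever being returned.

## 4 Regret Analysis

This section and the next outline the proof of Theorem 2. Complete proofs are in Appendices A–C. Set
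$$\varepsilon=1-(4/5)^{1/(1+\alpha)},\qquad G=Z_B\max\{1,B^{\alpha-1}\}/\varepsilon,\qquad\Gamma=10GL.$$
Then $G=O(L)$ if $\alpha=1$, and $G=O(B^{|\alpha-1|})$ otherwise.

Let $v_b(x,a)=\mathbb 1\{\pi_b(x)=a\}$. When $v_b(x,a)=1$, we say that $\pi_b$ *votes* for $(x,a)$. We will compare the effect of a new record with that of past records of similar importance weight. The first lemma chooses these comparisons. It holds for any sequence of policies.

**Lemma 1.** *There are numbers $\theta_{b,j}(x,a)\in[0,G]$, for $1\le j\le b\le B$, determined by $\pi_1,\dots,\pi_b$, such that at every $(x,a)$:*

- *(a) $\sum_jp_j\theta_{b,j}=\mathbb 1\{p_b>0\}$, and $\theta_{b,j}>0$ only if $0<p_j\le\frac32p_b$;*
- *(b) $\sum_{b\ge j}v_{b+1}\theta_{b,j}\le\Gamma$ for every $j$;*
- *(c) $\sum_bv_{b+1}\sum_jp_j\theta_{b,j}^2=O(GL^2)$.*

*Proof sketch.* If the last vote is $g$ epochs old, the propensity has been nearly constant for $\Omega(g)$ epochs, and it is at least $g^{-\alpha}/Z_B$. For $\alpha=1$, the product of these two quantities does not depend on $g$. Each further vote at the same propensity contributes another such stretch of epochs. ∎

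We apply $\theta_{b,j}$ and $v_b$ to a record through its first two entries, and use the following notation:

- $\mathcal F_b$ is the history just before $S_b$ is drawn.
- $\bar f_b(z)=\mathbb E[f_{S_b}(z)\mid\mathcal F_b]$.
- $\nu_j$ is the law of a record of epoch $j$, given $\pi_1,\dots,\pi_j$.
- $\nu_j(F)=\int F\,d\nu_j$, with the run held fixed.

Finally, define
$$F_j(z)=\sum_{b=j}^B\theta_{b,j}(z)\,\bar f_b(z).$$

**Lemma 2.** $\displaystyle\sum_{b=1}^B\mathbb E\,\mathrm{Reg}(\pi_{b+1})\le K+\sum_{j=1}^B\mathbb E\,\nu_j(F_j).$

*Proof sketch.* The smallest resampled score grows at the true cost of the leader, except where the leader's action is untried or its margin is small. Untried actions contribute at most $K$. Lemma 1(a) expresses the small margins through the $F_j$. ∎

## 5 Analysis of the Resampling Step

Let $\mathcal T_j$ be the first $m-1$ rounds of epoch $j$, and let
$$\widehat F=\sum_{j=1}^B\sum_{s\in\mathcal T_j}F_j(z_s)$$
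be the weighted fragility at logged records.

**Lemma 3.** $\mathbb E\widehat F=O(Km+GL^2B\ln N)$.

*Proof sketch.* At a fragile record, the oracle's action is correlated with the record's multiplicity. The oracle has only $N$ possible answers, so it cannot be correlated with many independent multiplicities. ∎

This principle also underlies the stability estimates of Buzaglo and Hazan (2026) and Banihashem and Hajiaghayi (2026). Soloff et al. (2024) prove a related bound for bagging at a fixed test point.

**Lemma 4.** $m\sum_j\mathbb E\,\nu_j(F_j)=O\big(\mathbb E\widehat F+GL^2B\ln N\big)$.

*Proof sketch.* A record left out of a bag is not independent of that bag, since it influenced later exploration. However, this influence passes only through $B+1$ policies, and we can take a union bound over them. We then need one set of records that is left out of all the resamples at once. An entropy inequality shows that a random set of density about $1/L$ can be reserved at the price of a constant factor. ∎

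*Proof of Theorem 2.* Summed over epochs, the probability of following any one $\pi_i$ is at most
$$\sum_{k=1}^B\frac{k^{-\alpha}}{Z_k}\le1+\sum_{k=2}^B\ln\frac{Z_k}{Z_{k-1}}=1+\ln Z_B.$$
Since $0\le\mathrm{Reg}(\pi)\le1$, Lemmas 2–4 give
$$\mathrm{Regret}_T\le(1+\ln Z_B)\,m\sum_{i=1}^B\mathbb E\,\mathrm{Reg}(\pi_i)=O\big((1+\ln Z_B)(Km+GL^2B\ln N)\big).$$
Now substitute the bounds on $G$. We always have $Z_B\le B$, and $Z_B\le2L$ when $\alpha=1$. ∎

## 6 Conclusions

Near-optimal exploration over a general policy class can be had from about $\sqrt{KT/\ln N}$ bootstrap fits, each trained once and then frozen, with weights fixed before any data are seen. Among power laws, exactly one schedule achieves this.

Our guarantee is in expectation and has more logarithmic factors than the high-probability bound of Agarwal et al. (2014). Algorithm 1 also differs from online bagging, which keeps updating a fixed set of bags, and we have not tested it experimentally. It would be interesting to obtain a high-probability bound, and to extend Theorem 4 to $B>T^{3/5}$.

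## A Deviation Inequalities

If $\mathbb Ee^{\Xi_k}\le1$ for $k=1,\dots,n$, then Jensen's inequality gives
$$\mathbb E\max_k\Xi_k\le\ln n.\tag{2}$$
For a random variable $U\in[0,1]$, the bounds $e^{-u}\le1-u/2$ and $e^u\le1+2u$ give
$$\mathbb Ee^{\frac12\mathbb EU-U}\le1,\qquad\mathbb Ee^{U-2\mathbb EU}\le1.\tag{3}$$

For a fixed $W\in\Pi^{B+1}$, the *frozen run* uses $W$ in place of the oracle's answers. Its records are independent, and those of epoch $j$ have the law $\nu_j$ determined by $W$.

**Lemma 5.** *Let $\Xi$ be a function of the policy sequence and the log. If $\mathbb Ee^\Xi\le1$ in every frozen run, then $\mathbb E\,\Xi\le(B+1)\ln N$ in the actual run.*

*Proof.* Drive all runs with the same contexts, costs and index draws. The actual log equals the frozen log for $W=(\pi_1,\dots,\pi_{B+1})$. Apply (2) to the $N^{B+1}$ frozen runs. ∎

## B Details of the Regret Analysis

### B.1 Proof of Lemma 1

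Fix $(x,a)$. If $p_b=0$, set $\theta_{b,j}=0$. Otherwise set
$$J_b=\{j\le b:\tfrac56p_b\le p_j\le\tfrac32p_b\},\qquad\Lambda_b=\sum_{j\in J_b}p_j,\qquad\theta_{b,j}=\frac{\mathbb 1\{j\in J_b\}}{\Lambda_b}.$$
This gives (a).

Suppose $p_b>0$. Let $l\le b$ be the last index with $v_l=1$, let $g=b+1-l$, and define
$$I_b=\{j:b-\varepsilon g<j\le b\}\subseteq[l,b].$$
For $j\in I_b$ and $i\le l$, we have $j+1-i\ge(1-\varepsilon)(b+1-i)$. Since $Z_k/k$ is nonincreasing, we also have $Z_j/Z_b\ge j/b\ge1-\varepsilon$. The same votes enter $p_j$ and $p_b$, so
$$p_b\le p_j\le(1-\varepsilon)^{-1-\alpha}p_b=\tfrac54p_b.$$
Moreover,
$$\sum_{j\in I_b}p_j\ge\varepsilon g\,p_b\ge\frac{\varepsilon g^{1-\alpha}}{Z_B}\ge\frac1G.$$
In particular $\Lambda_b\ge1/G$, and so $\theta_{b,j}\le G$.

Call each interval $((5/6)^{k+1},(5/6)^k]$ a *level*. Fix a level, and let $b_1<b_2<\cdots$ be the epochs with $v_{b+1}=1$ and $p_b$ in that level. The sets $I_{b_r}$ are disjoint, because there is a vote at index $b_{r-1}+1$. Also $I_{b_1},\dots,I_{b_r}\subseteq J_{b_r}$, because $\frac54\cdot\frac65=\frac32$. Hence $\Lambda_{b_r}\ge r/G$, and
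$$\sum_r1/\Lambda_{b_r}\le G(1+\ln B)\le2GL.\tag{4}$$

If $\theta_{b,j}>0$, then $p_b\in[\frac23p_j,\frac65p_j]$. This interval meets at most five levels, so (4) gives (b).

For (c), note that $\sum_jp_j\theta_{b,j}^2=1/\Lambda_b$ when $p_b>0$. Every positive $p_b$ is at least $B^{-1-\alpha}$, so only $O(L)$ levels occur. Sum (4) over them. ∎

### B.2 Proof of Lemma 2

Let $w_1,\dots,w_T$ be independent $\mathrm{Poisson}(1)$ variables, independent of the run. Let $h_b$ be the smallest score in the bag that holds $w_s$ copies of $z_s$ for each $s\le bm$. Then $h_0=0$, and comparison with $\pi_\star$ gives $\mathbb Eh_B\le T\,\mathcal C(\pi_\star)$.

For $s$ in epoch $b$, let $M_{-s}$ be the margin of this bag at $(x_s,a_s)$ after the copies from round $s$ are removed. A minimizer of the full bag pays at least $h_{b-1}$ on earlier epochs. It also pays $w_sy_s$ whenever $M_{-s}>w_sy_s$. Therefore
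$$h_b-h_{b-1}\ge\sum_{s\text{ in epoch }b}w_sy_s\,\mathbb 1\{M_{-s}>w_sy_s\}.$$

Given everything before epoch $b$, the pairs $(z_s,w_s)$ in that epoch are i.i.d. So all $m$ terms have the expectation of the last one. For that term, the remaining bag is distributed as $S_b$, and the record is a conditionally independent draw from $\nu_b$.

Let $(x,c)\sim\mathcal D$ and $w\sim\mathrm{Poisson}(1)$ be fresh. The identity $\mathbb E[w\psi(w)]=\mathbb E\psi(w+1)$ yields
$$\frac{\mathbb E[h_b-h_{b-1}]}m\ge\mathbb E\sum_{a:\,p_b(a|x)>0}c(a)\,\mathbb 1\Big\{M_{S_b}(x,a)>\frac{(w+1)c(a)}{p_b(a|x)}\Big\}.$$
Only $a=\pi_{b+1}(x)$ can contribute. The right side thus equals $\mathbb E\,\mathcal C(\pi_{b+1})-\mathbb E\,\iota_b$, where
$$\iota_b=\sum_ac(a)\,v_{b+1}(x,a)\,\mathbb 1\Big\{p_b(a|x)=0\ \text{ or }\ M_{S_b}(x,a)\le\frac{(w+1)c(a)}{p_b(a|x)}\Big\}.$$
Summing over $b$ gives $\sum_b\mathbb E\,\mathrm{Reg}(\pi_{b+1})\le\sum_b\mathbb E\,\iota_b$.

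For each $(x,a)$, at most one $b$ has both $p_b=0$ and $v_{b+1}=1$. These terms contribute at most $K$ in total.

For the remaining terms we may assume $c(a)>0$. If $\theta_{b,j}>0$, then $(w+1)c(a)/p_b<\kappa c(a)/p_j$. By Lemma 1(a), the term of action $a$, averaged over $w$, is therefore at most
$$\sum_{j:\,\theta_{b,j}>0}p_j(a|x)\,\theta_{b,j}(x,a)\,f_{S_b}\big(x,a,c(a)/p_j(a|x)\big).$$
Summing over $a$ and averaging over $(x,c)$ turns this into $\sum_j\nu_j(\theta_{b,j}f_{S_b})$. Both $\nu_j$ and $\theta_{b,j}$ are $\mathcal F_b$-measurable, so in expectation we may replace $f_{S_b}$ by $\bar f_b$. Summing over $b$ finishes the proof. ∎

## C Details of the Resampling Analysis

### C.1 Proof of Lemma 3

**Lemma 6.** *There is an absolute constant $C_0$ such that, for any fixed log, a resample $S$ of it, and any numbers $u_s\in[0,1]$,*
$$\sum_su_s\,\mathbb Ef_S(z_s)\le\ln N+C_0\sum_su_s^2\Pr[\pi_S(x_s)=a_s].$$

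*Proof.* Let $w\sim\mathrm{Poisson}(1)$, and let $\kappa$ be an independent copy of the variable in Section 2.4. Let $\phi$ be the density of the law of $w+\kappa$ with respect to that of $w$.

For fixed $k$, the density of $w+k$ has second moment
$$\mathbb E\frac{(w+k)!}{w!}\le k!\,\mathbb E2^{w+k}=e\,2^kk!.$$
By Minkowski's inequality, $\|\phi\|_2\le\mathbb E\sqrt{e\,2^\kappa\kappa!}$. The $n$-th term of this expectation is $\exp(-\frac14n\ln n+O(n))$, so the series converges. Hence the variables $\xi_s=1-\phi(w_s)$ are independent, have mean zero, are at most 1, and have a finite variance $C_0$.

Records with $y_s=0$ have zero fragility, so we may set $u_s=0$ for them. For any other $s$, let $S'$ be $S$ with $\kappa$ more copies of $z_s$. If $\pi_{S'}(x_s)=a_s$, then $M_S(x_s,a_s)\ge\kappa y_s>0$, and hence $\pi_S(x_s)=a_s$. It follows that
$$\mathbb Ef_S(z_s)\le\Pr[\pi_S(x_s)=a_s]-\Pr[\pi_{S'}(x_s)=a_s]=\mathbb E\big[\xi_s\mathbb 1\{\pi_S(x_s)=a_s\}\big].$$

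Since $e^u\le1+u+u^2$ for $u\le1$, each fixed $\pi$ satisfies
$$\mathbb E\exp\sum_s(u_s\xi_s-C_0u_s^2)\,\mathbb 1\{\pi(x_s)=a_s\}\le1.$$
Apply (2), and bound the maximum below by its value at $\pi_S$. ∎

Now let $\lambda=GL^2$. Condition on $\mathcal F_b$ and apply Lemma 6 with $u_s=\theta_{b,j}(z_s)/\lambda$ for $s\in\mathcal T_j$, $j\le b$, and $u_s=0$ otherwise. Taking expectations and summing over $b$ gives
$$\mathbb E\widehat F\le\lambda B\ln N+\frac{C_0}\lambda\,\mathbb E\sum_j\sum_{s\in\mathcal T_j}V_j(z_s),\qquad V_j=\sum_{b\ge j}v_{b+1}\theta_{b,j}^2.$$

The function $V_j$ is determined by the policy sequence, and $V_j\le G\Gamma$ by Lemma 1(b). Apply the second part of (3) to the variables $V_j(z_s)/(G\Gamma)$ in each frozen run. Lemma 5 then gives
$$\mathbb E\sum_j\sum_{s\in\mathcal T_j}V_j(z_s)\le2m\,\mathbb E\sum_j\nu_j(V_j)+G\Gamma(B+1)\ln N.$$
Summing Lemma 1(c) over actions shows that $\sum_j\nu_j(V_j)=O(KGL^2)$. Since $G\Gamma/\lambda\le10G$, the lemma follows. ∎

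### C.2 Proof of Lemma 4

Write $u\wedge u'=\min\{u,u'\}$.

*Step 1: truncation.* Fix $j$ and $z$, and put $\chi_b=\theta_{b,j}(z)\bar f_b(z)$. Then $\chi_b\le\mathbb E[\theta_{b,j}(z)v_{b+1}(z)\mid\mathcal F_b]$, so Lemma 1(b) gives $\mathbb E[\sum_{b'\ge b}\chi_{b'}\mid\mathcal F_b]\le\Gamma$. Hence
$$\mathbb E[F_j(z)^2\mid\mathcal F_j]\le2\,\mathbb E\Big[\sum_b\chi_b\sum_{b'\ge b}\chi_{b'}\Bigm|\mathcal F_j\Big]\le2\Gamma\,\mathbb E[F_j(z)\mid\mathcal F_j].$$
Use $u\wedge2\Gamma\ge u-u^2/(8\Gamma)$ and integrate against $\nu_j$, which is $\mathcal F_j$-measurable. This gives
$$\mathbb E\,\nu_j(F_j)\le\tfrac43\,\mathbb E\,\nu_j(F_j\wedge2\Gamma).\tag{5}$$

*Step 2: revealing a few multiplicities.* Independently of the run, draw Poisson multiplicities $w=(w_1,\dots,w_T)$. Also draw an independent set $R$ that contains each round independently with probability $\delta=1/(2L)$. Let $S_b(w)$ be the bag formed from $z_1,\dots,z_{bm-1}$ with multiplicities $w$. With the run held fixed, define
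$$\widetilde F_j(z)=\sum_{b\ge j}\theta_{b,j}(z)f_{S_b(w)}(z),\qquad Y_j(z)=\mathbb E\big[\widetilde F_j(z)\mid R,w_R\big].$$
Then $\widetilde F_j\le BG$ and $\mathbb E_w\widetilde F_j=F_j$. We claim that
$$F_j(z)\wedge2\Gamma\le2e^3\,\mathbb E_{R,w}\big[Y_j(z)\wedge2\Gamma\big]+G/T.\tag{6}$$

Drop $j$ and $z$ from the notation. The claim is trivial if $F<G/T$, so assume otherwise. Let $P$ be the law of $w$, and let $P'$ have density $\widetilde F/F\le T^2$ with respect to $P$. The marginal $P'_R$ has density $Y/F$ with respect to $P_R$.

We use the argument for Shearer's inequality (Chung et al., 1986). By the chain rule and convexity of relative entropy,
$$\mathrm{KL}(P'_R\|P_R)\le\sum_{s\in R}\mathbb E_{P'}\mathrm{KL}\big(P'(w_s\in\cdot\mid w_1,\dots,w_{s-1})\,\big\|\,\mathrm{Poisson}(1)\big).$$
The mean of the right side over $R$ is $\delta\,\mathrm{KL}(P'\|P)\le\delta\ln T^2=1$.

Thus $\mathbb E\varphi(Y/F)\le1$ for $\varphi(u)=u\ln u-u+1$. This function is nonnegative, and it is at least $2u$ when $u\ge e^3$. Hence $\mathbb E[Y\mathbb 1\{Y<e^3F\}]\ge F/2$. On the event $Y<e^3F$, we have $Y\wedge2\Gamma\ge e^{-3}Y\min\{1,2\Gamma/F\}$. This proves (6).

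*Step 3: out-of-bag records.* Let
$$H=\{s\in R:w_s=0\},\qquad H_j=H\cap\mathcal T_j,\qquad U_j=\nu_j(Y_j\wedge2\Gamma).$$
Condition on $(R,w_R)$ and consider a frozen run. No record in $H$ enters any bag $S_b(w)$. So the functions $Y_j$ are determined by the records outside $H$, and those in $H$ are independent of them. By the first part of (3),
$$\Xi=\frac1{2\Gamma}\sum_j\sum_{s\in H_j}\Big(\tfrac12U_j-\big(Y_j(z_s)\wedge2\Gamma\big)\Big)$$
satisfies $\mathbb Ee^\Xi\le1$.

Apply Lemma 5 and average over $(R,w_R)$. For a fixed run, $\mathbb E[\mathbb 1\{s\in R\}Y_j(z_s)]=\delta F_j(z_s)$. Since $H\subseteq R$, we obtain
$$\mathbb E\sum_j|H_j|U_j\le2\delta\,\mathbb E\widehat F+4\Gamma(B+1)\ln N.\tag{7}$$

The size $|H_j|$ is binomial with mean $\bar n=(m-1)\delta/e$. If $\bar n>0$, then $(\bar n/2-|H_j|)_+\le(\bar n-|H_j|)^2/(2\bar n)$. So in all cases $\mathbb E(\bar n/2-|H_j|)_+\le\frac12$. As $0\le U_j\le2\Gamma$,
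$$\mathbb E\big[|H_j|U_j\big]\ge\frac{\bar n}2\,\mathbb EU_j-\Gamma\ge\frac{m\delta}{2e}\,\mathbb EU_j-2\Gamma.$$
With (7) and $\Gamma/\delta=20GL^2$, this gives
$$m\sum_j\mathbb EU_j=O\big(\mathbb E\widehat F+GL^2B\ln N\big).$$
Combining this with (5) and (6) proves the lemma. ∎

## D Proof of Theorem 3

In both cases the context is uniform on $\{1,\dots,n\}$ and $A=\{0,1\}$. Policy $\pi^i$ plays 1 on context $i$ and 0 elsewhere. The oracle breaks ties in the order $\pi^1,\pi^2,\dots$.

### D.1 The case $\alpha<1$

Let $n=\lceil(64T/(1-\alpha))^{1/(3-\alpha)}\rceil\ge4$ and $\Pi=\{\pi^1,\dots,\pi^n\}$. Action 1 costs 1 on contexts $i<n$, and all other costs are 0. Every policy except $\pi^n$ then has regret $1/n$.

Let $q_b$ be the least $i$ such that $\pi^i$ has received no positive charge before epoch $b$. By the tie-breaking rule, $\pi_b$ has index at most $q_b$. So $q_b$ starts at 1 and advances by at most one per epoch.

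Let $d_b$ be the number of epochs $b'\le b$ with $q_{b'}=q_b$. Only the newest $d_b$ policies can equal $\pi^{q_b}$. The conditional probability of an advance in epoch $b$ is therefore at most
$$\frac mn\cdot\frac{Z_{d_b}}{Z_b}\le\frac m{n(1-\alpha)}\Big(\frac{d_b}b\Big)^{1-\alpha}.$$

Call an advance in epoch $b$ *slow* if $d_b>8\sqrt{bB}/n$. Over the $d_b$ epochs that end in a slow advance, the sum of $b'^{-1/2}$ exceeds $8\sqrt B/n$. These stretches are disjoint, and $\sum_{b\le B}b^{-1/2}\le2\sqrt B$. So at most $n/4$ advances are slow. The expected number of other advances is at most
$$\frac m{n(1-\alpha)}\Big(\frac8n\Big)^{1-\alpha}\sum_{b\le B}\sqrt{B/b}\le\frac{16T}{(1-\alpha)n^{2-\alpha}}\le\frac n4.$$

By Markov's inequality, with probability at least $1/3$ there are fewer than $n-1$ advances. In that event $\pi^n$ is never followed. Hence $\mathrm{Regret}_T\ge T/(3n)=\Omega(T^{1-1/(3-\alpha)})$. ∎

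### D.2 The case $\alpha>1$

Let $n=\lceil T^{1/(1+\alpha)}\rceil$, and add the policy $\pi^0\equiv0$, placed last in the tie-breaking order. On every context, action 0 costs $\frac12$ and action 1 costs 1. Each $\pi^i$ with $i\ge1$ has regret $1/(2n)$.

Let $n_i=|\{b\le B:\pi_b=\pi^i\}|$. We show that $\sum_{i\ge1}\mathbb En_i\ge\eta B$ for a constant $\eta=\eta(\alpha)\in(0,\frac16)$. The newest policy is followed with probability at least $1/\sum_{k\ge1}k^{-\alpha}$, so this gives
$$\mathrm{Regret}_T=\Omega(T/n)=\Omega(T^{1-1/(1+\alpha)}).$$

Suppose the claim fails. Then $B>1/\eta$, because $\pi_1=\pi^1$. Also, some $i\ge1$ has $\mathbb En_i<\eta B/n$. Call an epoch *young* if $\pi^i$ is among the $n$ newest policies.

There are at most $n\cdot n_i$ young epochs, and each produces an expected charge of $m/n$ at $(i,1)$. Their expected total charge at $(i,1)$ is thus at most $\eta T/n$. The expected number of records at $(i,1)$ from all other epochs is at most
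$$\frac mn\,\mathbb En_i\sum_{k>n}k^{-\alpha}\le\frac{\eta T}{(\alpha-1)n^{1+\alpha}}\le\frac\eta{\alpha-1}.$$

Fix $b$ with $B/2\le b<B$. By Markov's inequality, the total charge of $S_b$ at $(i,1)$ is at most $T/(20n)$, except with probability $20\eta+\eta/(\alpha-1)$.

The number of entries of $S_b$ with context $i$ has mean at least $T/(3n)$ and variance at most $2T/n$. By Chebyshev's inequality, it is at least $T/(4n)$ with probability $1-o(1)$.

Each entry at $(i,1)$ charges at least 1, and each entry at $(i,0)$ charges at least $\frac12$. When both events above hold, at least $T/(5n)$ entries lie at $(i,0)$, with total charge at least $T/(10n)$. Then $S_b(\pi^i)<S_b(\pi^0)$.

So for small $\eta$ and large $T$, we have $\Pr[\pi_{b+1}\ne\pi^0]\ge\frac12$. This holds for at least $B/3$ values of $b$. Hence $\sum_{i\ge1}\mathbb En_i\ge B/6$, a contradiction. ∎

## E Proof of Theorem 4

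Let $n$ be $C(TB)^{1/4}L$ rounded up to a multiple of 4, where $C$ is a large constant. The policies are $\pi^1,\dots,\pi^n$. Define $\mathcal D_0$ as follows.

- With probability $\frac12$, the context is a uniform $i\in\{1,\dots,n\}$. Only $\pi^i$ plays 1 there, and the costs are $c(0)=0$ and $c(1)=1$.
- Otherwise, the context is a uniform string $x\in\{0,1\}^n$. Policy $\pi^i$ plays $x_i$, and both actions cost 1.

Let $\mathcal D_i$ be the same, except that $c(1)=0$ on context $i$. Under $\mathcal D_i$, every policy other than $\pi^i$ has regret $1/(2n)$. The runs under $\mathcal D_0$ and $\mathcal D_i$ agree until $\pi^i$ is first returned.

We show that under $\mathcal D_0$, the expected number of distinct policies among $\pi_1,\dots,\pi_B$ is at most $n/2$. Then some $\pi^i$ is never returned with probability at least $\frac12$. The regret under $\mathcal D_i$ is therefore at least $T/(4n)$, as required.

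From now on we work under $\mathcal D_0$. Let $S_b$ be the whole log through epoch $b$, and put
$$\Delta_b=S_b(\pi_b)-S_b(\pi_{b+1})\ge0.$$
Let $\sigma$ be the first epoch that starts with $n/4$ distinct policies in the ensemble, or $B+1$ if there is none.

*Step 1: the $\Delta_b$ have a small sum.* Telescoping $\min_\pi S_b(\pi)$ gives
$$\sum_{b=\sigma}^B\Delta_b\le\sum_{b=\sigma}^B(S_b-S_{b-1})(\pi_b)-\min_\pi(S_B-S_{\sigma-1})(\pi).$$
Each round contributes $\frac12+\frac1{2n}$ to the first sum in conditional expectation.

Call a string *balanced* if each action is played on it by at least $n/16$ of the first $n/4$ distinct policies. By Hoeffding's inequality, a string is unbalanced with probability at most $2e^{-n/32}$. From epoch $\sigma$ on, both propensities at a balanced string are at least $1/V$, where $V=16BZ_B/n$.

Let $X_t(\pi)$ be the charge to $\pi$ in round $t$, counted only from epoch $\sigma$ on and only at balanced strings. In those epochs its conditional mean $\mu_t$ is at least $\frac12-e^{-n/32}$, and its conditional second moment is at most $V$. Before epoch $\sigma$, both are zero. Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$, every $\rho>0$ satisfies
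$$\mathbb E\exp\Big(\rho\sum_t(\mu_t-X_t(\pi))-\rho^2TV/2\Big)\le1.$$
Applying (2) and optimizing $\rho$ gives
$$\mathbb E\sum_{b=\sigma}^B\Delta_b\le\frac T{2n}+Te^{-n/32}+\sqrt{2TV\ln n}=O\Big(\frac Tn+L\sqrt{\frac{TB}n}\Big).\tag{8}$$

*Step 2: a new policy tends to win by a wide margin.* Let $\gamma=1/(5\sqrt{mL})$ and $h=\gamma m/16$. Condition on the history before epoch $b$, and fix a policy $\pi^i$ outside the ensemble. We claim that
$$\Pr[\pi_{b+1}=\pi^i]\le2\Pr\Big[S_b(\pi^i)\le\min_{k\ne i}S_b(\pi^k)-h\Big]+O(T^{-4}).\tag{9}$$

Condition also on everything in epoch $b$ except the $i$-th bits of its strings. These bits affect no action, no propensity and no other policy's score. Let $r$ be the number of strings in the epoch. Then $r\ge m/4$, except with probability $e^{-m/8}$. Up to an additive constant,
$$S_b(\pi^i)=\sum_sy_s\beta_s,$$
where the $\beta_s$ are $r$ independent fair bits and every $y_s\ge1$.

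Form $\beta'$ by turning each 1 into a 0 independently with probability $\gamma$. The number of changed bits is $\mathrm{Binomial}(r,\gamma/2)$. So the score drops by at least $h$, except with probability $e^{-\gamma m/64}$.

The density of $\beta'$ with respect to $\beta$ is at most $e^{\gamma D}$, where $D$ is the number of zeros minus the number of ones. Under the law of $\beta'$, Hoeffding's inequality gives $D\le\gamma m+\sqrt{8mL}$, except with probability $T^{-4}$. In that case the density is at most 2. Since $m\ge T^{2/5}$, all three exceptional probabilities are $O(T^{-4})$, which proves (9).

*Step 3: counting.* The events on the right of (9) are disjoint for different $i$, and each implies $\Delta_b\ge h$. By Markov's inequality and (8), the expected number of distinct policies is at most
$$\frac n4+\frac2h\,\mathbb E\sum_{b=\sigma}^B\Delta_b+o(1)=\frac n4+O\Big(\frac{\sqrt{TBL}}n+\frac{BL^{3/2}}{\sqrt n}\Big)+o(1).$$
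The condition $B\le T^{3/5}$ is equivalent to $B\le(TB)^{3/8}$. Both terms inside $O(\cdot)$ are therefore at most $n/C^{3/2}$. For large $C$ and $T$, the total is at most $n/2$. ∎
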